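# Computational complexity of MPC for tracking without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonlinear model predictive control (MPC) for tracking without terminal constraints require a global minimizer of a nonconvex problem. We show that the effort to find it is governed by the bound $\eta$ that the scheme imposes on the tracking cost. We consider smooth, locally cost controllable systems in which each state equation is nonlinear in a bounded number of linear forms. The stage cost is quadratic, input constraints are convex, state constraints are penalized, and the target is reachable along a regular set of steady states. For $\eta$ below a threshold, the problem has a single local minimizer, which solves one explicit convex program. For any $\eta$, an input that is globally optimal up to $\varepsilon$, in the objective and in the cost bound, is obtained from $(2/\varepsilon)^s$ convex programs, up to a logarithmic factor, with $s=2^{O(1+\eta)}$. Threshold and exponent depend on the constants in the assumptions, but not on the horizon or the number of states and inputs. With a sufficient horizon and offset weight, the resulting controller is stabilizing, and it is nearly optimal wherever the infinite horizon cost is at most $\eta$. Under the exponential time hypothesis, every stabilizing controller needs worst-case time doubly exponential in $\eta$.

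## I. Introduction

Model predictive control (MPC) computes a feedback for a constrained system by solving an optimal control problem at every sampling instant [1]. For nonlinear dynamics this problem is nonconvex, and many closed-loop guarantees hold only if it is solved globally.

*MPC for tracking* [2], [3] optimizes over an artificial steady state as well as the inputs, which makes feasibility independent of the target; see [4] for a survey. The variant in [5] needs neither a terminal cost nor a terminal constraint. Instead, it bounds the predicted tracking cost by a parameter $\eta$. Building on [7], Ehmann, Köhler and Allgöwer [6] showed that this scheme approaches infinite horizon optimality if $\eta$ is large and the horizon and offset weight grow. They point to the horizon as the practical limit on $\eta$ and ask for a design with a single parameter. The analyses in [5], [6] assume global minimizers, whereas the simulation in [6] uses a local solver.

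Several works weaken the need for global optimization. With terminal ingredients, improving a feasible candidate suffices for stability [8]. Without them, stationary points are stabilizing under a matching condition [9], and local solutions are global for special model classes [10]. The scheme in [11] tracks setpoints with convex programs, but uses a linearized model and a terminal constraint. For general systems, dynamic programming is exponential in the state dimension [12]. Global optimization is tractable for quadratic programs with few negative eigenvalues [13], for bounded treewidth [14], and under regularity conditions that make high modes negligible [15]. To our knowledge, no existing result solves the problem of [5], [6] globally with an effort polynomial in both dimension and horizon.

In this work, we show that the cost bound makes this possible. We use the controllability and offset conditions of [5], [6], in a setting that is narrower in other respects: smooth and partially separable dynamics, a quadratic stage cost, convex input constraints, penalized state constraints, regular steady states and a reachable target. The states may be densely coupled. Our results are as follows.

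1. For small $\eta$, the nonlinear problem has no spurious local minima and is solved exactly by one convex program (Theorem 1).
2. For every $\eta$, the number of convex programs needed for an $\varepsilon$-optimal input is polynomial in $1/\varepsilon$, logarithmic in the range of the weighted offset cost, and otherwise independent of dimension and horizon (Theorem 2).
3. These inputs preserve recursive feasibility and stability for a horizon linear in $\eta$. With a longer horizon and a large offset weight, they are nearly optimal wherever the optimal cost is at most $\eta$ (Theorem 3).
4. Under standard complexity hypotheses, no controller avoids the doubly exponential dependence on $\eta$. Moreover, the convex scheme has a performance ratio at most linear in the distance to the target, and no polynomial-time controller attains a smaller exponent (Theorem 4).

Theorem 1 is related to Polyak's convexity principle for small balls [16] and uses exact penalties [17]. The branching behind Theorem 2 adapts the guess-and-progress argument for core-sets [18]. The additional ingredient is that a weakly weighted $\ell_1$ penalty on the dynamics preserves convexity, while the multipliers are bounded in $\ell_2$. Hence any relaxation gap is visible in a single state equation.

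*Notation:* We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $|v|_{\mathcal V}$ for the distance of $v$ to a closed set $\mathcal V$, and $\mathcal B_c(v)$ for a closed ball. Matrices carry the spectral norm. The integers from $a$ to $b$ are $\mathbb I_{a:b}$.

## II. Problem formulation

We consider a system $x(t+1)=f(x(t),u(t))$ with $x\in\mathbb R^n$ and $u\in U$, where $U\subset\mathbb R^m$ is compact and convex. We abbreviate $z=(x,u)$. Given a compact convex set $\mathbb Z_r$, the admissible references are
$$\mathbb S=\{r=(x_r,u_r)\in\mathbb Z_r \mid f(r)=x_r\}.$$
The stage cost is
$$\ell(z,r)=|z-r|^2+\beta|x|_X^2$$
with a closed convex set $X$ and $\beta\ge0$. Positive definite weights reduce to this form by a change of coordinates. The cost bound will turn the penalty into a hard constraint with margin $\sqrt{\eta/\beta}$.

The goal is to reach a target $r_{\rm d}=(x_{\rm d},u_{\rm d})\in\mathbb S$ with a small closed-loop cost $J^{\rm d}_\infty(x)=\sum_{t\ge0}\ell(z(t),r_{\rm d})$.

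**Assumption 1.** For $i\in\mathbb I_{1:n}$, we have $f_i(z)=a_i^\top z+\phi_i(C_iz)$ with known $C_i\in\mathbb R^{d\times(n+m)}$ and $\phi_i\in C^2(\mathbb R^d)$. There are $\kappa,L\ge1$ such that everywhere
$$\|\nabla^2\phi_i\|\le1,\qquad \textstyle\sum_iC_i^\top C_i\preceq\kappa I,\qquad \|Df\|\le L .$$

This is a quantitative form of partial separability [19]. Every $C^2$ map with bounded first and second derivatives satisfies it with $d=n+m$. Networks of bounded degree have small $d$, and recurrent networks have $d=1$. By the Cauchy–Schwarz inequality, $\|Df(z)-Df(z')\|\le\kappa|z-z'|$.

**Assumption 2.** There are $c_S>0$ and a matrix $P$ with $\|P\|\le1$ such that every $r\in\mathbb Z_r$ satisfies $u_r=Px_r$ and $|r|_{\mathbb S}\le c_S|f(r)-x_r|$.

The first condition can be arranged by storing the previous input in the state. The second is an error bound for the steady-state equation. The set $\mathbb S$ need not be convex.

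## III. MPC for tracking

Let $J_N(x,u,r)=\sum_{k=0}^{N-1}\ell(z_k,r)$, evaluated along the trajectory from $x$ under $u\in U^N$, and let $V_N(x,r)=\inf_uJ_N(x,u,r)$, also for $N=\infty$. For $N\ge2$, $\eta>0$ and a weight $\lambda\ge1$, which may depend on $N$, the scheme of [5], [6] solves
$$H^*(x)=\min_{u\in U^N,\ r\in\mathbb S}\ J_N(x,u,r)+\lambda T(r)\quad\text{s.t.}\quad J_N(x,u,r)\le\eta. \tag{1}$$
The set of states for which (1) is feasible is $\mathcal X_{N,\eta}$. The next two assumptions correspond to [6, Assm. 5, 6].

**Assumption 3.** There are $\sigma\in(0,1]$ and $\gamma\ge2$ such that, for all $r\in\mathbb S$, we have $\mathcal B_{\sqrt\sigma}(r)\subset\operatorname{int}(X\times U)$ and
$$V_N(x,r)\le\gamma|x-x_r|^2\quad\text{for all }N\text{, if }|x-x_r|^2\le\sigma .$$

**Assumption 4.** The offset cost $T$ is convex and continuously differentiable on $\mathbb R^{n+m}$, with $T(r_{\rm d})=0$ and $|\nabla T(r)|\le c_T|r-r_{\rm d}|$. There are $c_1,c_2>0$ such that, for all $r\in\mathbb S$ and $t\in[0,1]$, some $\hat r\in\mathbb S$ satisfies $|\hat r-r|\le c_1t|r-r_{\rm d}|$ and $T(\hat r)\le T(r)-c_2t|r-r_{\rm d}|^2$.

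It follows that $0\le T(r)\le c_T|r-r_{\rm d}|^2$ everywhere, and $T(r)\ge c_2|r-r_{\rm d}|^2$ on $\mathbb S$. Put $c_3=c_2/c_1$. For $r\in\mathbb S$ and $0\le\tau\le c_1|r-r_{\rm d}|$, there is $\hat r\in\mathbb S$ with
$$|\hat r-r|\le\tau,\qquad T(\hat r)\le T(r)-c_3\tau|r-r_{\rm d}|. \tag{2}$$

Assumptions 1–4 hold throughout. We call $d,\kappa,L,c_S,\sigma,\gamma,c_T,c_1,c_2$ the *structural constants* and take them as known. The letter $C$ denotes positive numbers that depend only on them, and so not on $n,m,N,\lambda,\eta,\beta$ or $x$.

A pair $(u,r)\in U^N\times\mathbb S$ is an *$\varepsilon$-solution* of (1) if
$$J_N(x,u,r)\le\eta+\varepsilon,\qquad J_N(x,u,r)+\lambda T(r)\le H^*(x)+\varepsilon .$$
Its first input is called *$\varepsilon$-optimal*. The dynamics, the steady-state equation and the input constraints hold exactly. Our upper bounds count convex programs in $O(N(n+m))$ variables. As is customary in MPC, their solutions are treated as exact, and rounding is not analyzed.

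## IV. Exact convexity for small cost bounds

In this section, we relax the dynamics and show that nothing is lost if $\eta$ is small.

Fix $x$. Let $\mathcal A$ be the affine space of points $\zeta=(r,z_0,\dots,z_{N-1})$ with $x_0=x$ and $u_r=Px_r$. Let $\Omega\subset\mathcal A$ be the convex set where $r\in\mathbb Z_r$ and all $u_k\in U$. Put $J(\zeta)=\sum_k\ell(z_k,r)$ and
$$\theta=(1-1/\gamma)^{1/4},\qquad w_k=\frac{(1-\theta)\theta^k}{6\kappa}.$$
The residual $g(\zeta)\in\mathbb R^{nN}$ has the blocks
$$g_0=w_0(f(r)-x_r),\qquad g_k=w_k(f(z_{k-1})-x_k),\quad k\in\mathbb I_{1:N-1},$$
and its scalar entries are denoted by $g^j$. Points of $\Omega$ with $g=0$ are called *exact*. They correspond to the pairs $(u,r)\in U^N\times\mathbb S$. With $\tilde J=J+|g|_1$, a relaxation of (1) is
$$\min_{\zeta\in\Omega}\ \tilde J(\zeta)+\lambda T(r)\quad\text{s.t.}\quad\tilde J(\zeta)\le\eta. \tag{3}$$

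For a direction $\xi=(\delta r,\delta z_0,\dots,\delta z_{N-1})$ of $\mathcal A$, define $\|\xi\|^2=\sum_k|\delta z_k-\delta r|^2$. Since $\delta x_0=0$ and $\|P\|\le1$,
$$|\delta r|^2\le2\|\xi\|^2,\qquad|\delta z_k|^2\le6\|\xi\|^2, \tag{4}$$
so this is a Euclidean norm. If $\zeta^0$ is the point with $r=z_k=(x,Px)$ for all $k$, then
$$J(\zeta)=\|\zeta-\zeta^0\|^2+\beta\textstyle\sum_k|x_k|_X^2 .$$
We call a function *strongly convex* if it remains convex after subtracting $\frac12\|\zeta-\zeta^0\|^2$.

**Lemma 1.** There are linear maps $E_j$ of rank at most $d$ with
$$|D^2g^j(\zeta)[\xi,\xi']|\le|E_j\xi|\,|E_j\xi'|,\qquad\textstyle\sum_j|E_j\xi|^2\le\|\xi\|^2 .$$
The functions $\tilde J$ and $J+\mu^\top g$, for $|\mu|_\infty\le1$, are strongly convex. In particular, (3) is a convex program.

*Proof.* For entry $i$ of block $k$, take $E_j\xi=\sqrt{w_k}\,C_i\delta z_{k-1}$, with $\delta r$ in place of $\delta z_{-1}$. By (4), $\sum_j|E_j\xi|^2\le6\kappa\sum_kw_k\|\xi\|^2\le\|\xi\|^2$. Thus $\frac12\|\zeta-\zeta^0\|^2+\mu^\top g$ has a positive semidefinite Hessian. Maximizing over $\mu$ gives the claim for $\tilde J$. ∎

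Next, we bound the multipliers. For $\zeta\in\Omega$ with $r\in\mathbb S$, write $\ell_k=\ell(z_k,r)$ and $W_k=\sum_{i=k}^{N-1}\ell_i$. We use two properties, each required for $k\in\mathbb I_{1:N-1}$. The first is the tail bound
$$W_k\le\gamma\ell_k\quad\text{whenever }\ell_k\le\sigma. \tag{5}$$
The second is the adjoint system, with $p_N=0$,
$$\begin{aligned}p_k&=\nabla_x\ell(z_k,r)+D_xf(z_k)^\top p_{k+1},\\0&=\nabla_u\ell(z_k,r)+D_uf(z_k)^\top p_{k+1}\quad\text{if }u_k\in\operatorname{int}U.\end{aligned} \tag{6}$$
Let $\sigma_0=\min\{\sigma,1/(16\kappa^2\gamma^3)\}$ and $K=1+\lceil\gamma(\eta+1)/\sigma_0\rceil$.

**Lemma 2.** Let $\zeta\in\Omega$, not necessarily exact, satisfy $r\in\mathbb S$ and $W_1\le\eta+1$.

(a) If (5) holds, then $W_k\le\theta^{4(k-K)}\min\{\sigma_0,W_1\}$ for $k\ge K$. If $W_1\le\sigma_0$, then $K$ may be replaced by $1$.

(b) If (6) holds, then $|p_k|\le8\gamma^{3/2}\sqrt{W_k}$ whenever $W_k\le\sigma_0$.

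(c) If both hold, then $\sum_{k\ge1}|p_k/w_k|^2<\Lambda_1^2$, where $\Lambda_1=\sqrt{1+\beta}\,2^{C(1+\eta)}$.

The proof is given in Appendix A.

**Theorem 1.** Let Assumptions 1–4 hold. There is $\eta_0>0$, depending only on the structural constants, such that for all $N,\lambda,\eta,\beta$ and $x$ the following holds. Any local minimizer of (1) with $J_N\le\eta_0$ is the unique solution of (3), and hence the unique global minimizer of (1).

In particular, if $\eta\le\eta_0$ and $x\in\mathcal X_{N,\eta}$, then (1) has exactly one local minimizer, and (3) returns it.

*Proof.* Take $\eta_0\le\sigma_0$, and let $\zeta^\circ$ be the exact point of the local minimizer $(u^\circ,r^\circ)$.

*Multipliers of the dynamics.* Lowering $J_N$ preserves feasibility, so $u^\circ$ locally minimizes $J_N(x,\cdot,r^\circ)$. All its inputs are interior. Hence (6) holds, with the second equation also for $k=0$.

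For small $\eta_0$, Lemma 2(b) gives $|p_k|\le1/\kappa$. For $k\ge1$, the function $z\mapsto\ell(z,r^\circ)+p_{k+1}^\top f(z)-p_k^\top x$ is then convex and stationary at $z_k$. Summing these functions along any trajectory from $x_k$ gives its cost minus $p_k^\top x_k$. Therefore $W_k=V_{N-k}(x_k,r^\circ)$, and (5) follows from Assumption 3.

Let $a=\nabla_rJ(\zeta^\circ)=-2\sum_k(z_k-r^\circ)$. Lemma 2(a), (b) now give
$$|p_k|\le C\sqrt{\eta_0}\,\theta^{2k},\qquad|a|\le C\sqrt{\eta_0}. \tag{7}$$

*Multiplier of the cost bound.* Let $G=Df(r^\circ)-[I\ \ 0]$. By Assumption 2, the tangent cone $\mathcal C$ of $\mathbb S$ at $r^\circ$ is the intersection of $\ker G$ with the tangent cone of $\mathbb Z_r$. In particular, it is convex. Varying $r$ with $u^\circ$ fixed shows
$$\max\{a^\top v,\ (a+\lambda\nabla T(r^\circ))^\top v\}\ge0\quad\text{for }v\in\mathcal C.$$
By the minimax theorem, there is $\alpha\in[0,1]$ such that $b=a+\alpha\lambda\nabla T(r^\circ)$ satisfies $b^\top v\ge0$ on $\mathcal C$. If $J(\zeta^\circ)<\eta$, the cost bound is inactive and we take $\alpha=1$. Thus
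$$b^\top(r-r^\circ)\ge-o(|r-r^\circ|)\quad\text{for }r\in\mathbb S. \tag{8}$$
Insert $\hat r$ from (2), use convexity of $T$, and let $\tau\to0$. This gives $\alpha\lambda|r^\circ-r_{\rm d}|\le|a|/c_3$, and so $|b|\le C|a|$.

*Multiplier of the steady-state equation.* For $v\in\mathbb Z_r-r^\circ$, the point $r^\circ+tv$ is within $c_St|Gv|+o(t)$ of $\mathbb S$. So (8) gives $b^\top v+c_S|b||Gv|\ge0$. The minimax theorem yields $p_0$ with $|p_0|\le c_S|b|$ and $(b+G^\top p_0)^\top v\ge0$ for all such $v$.

*Global optimality.* Put $\mu_k=p_k/w_k$ for $k\in\mathbb I_{0:N-1}$. By (7), $|\mu|_\infty\le C\sqrt{\eta_0}\le1$ for small $\eta_0$. The function $\mathcal L=J+\mu^\top g+\alpha\lambda T$ is strongly convex, and $\zeta^\circ$ satisfies its first-order condition on $\Omega$. So $\zeta^\circ$ is its unique minimizer there.

If $\zeta$ is feasible for (3) and no worse than $\zeta^\circ$, then
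$$\mathcal L(\zeta)\le\alpha\big(\tilde J(\zeta)+\lambda T(r)\big)+(1-\alpha)\tilde J(\zeta)\le\alpha\big(J(\zeta^\circ)+\lambda T(r^\circ)\big)+(1-\alpha)\eta=\mathcal L(\zeta^\circ).$$
Hence $\zeta=\zeta^\circ$. ∎

Problem (3) contains the full nonlinear model and needs no initial guess. The theorem applies around all of $\mathbb S$, however far away the target is.

## V. Global solution for arbitrary cost bounds

This section contains the main result. For large $\eta$, the relaxation (3) may have a gap. We first bound the cost of removing a residual.

**Lemma 3.** There is $\Lambda=\sqrt{1+\beta}\,2^{C(1+\eta)}$ such that the following holds for every $\zeta\in\Omega$, with reference $r$ and first input $u_0$.

(a) If $r'\in\mathbb S$ and $\bar J:=J(\zeta)+\Lambda(|g(\zeta)|+|r'-r|)\le\eta+1$, then some $u'\in U^N$ satisfies $u'_0=u_0$ and $J_N(x,u',r')\le\bar J$.

(b) If $\bar J:=J(\zeta)+\Lambda|g(\zeta)|\le\eta+1$, then some $(u',r')\in U^N\times\mathbb S$ satisfies $u'_0=u_0$, $J_N(x,u',r')\le\bar J$ and $T(r')\le T(r)$.

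The proof is given in Appendix B.

For a trial value $H$, define the strongly convex function
$$F(\zeta)=\tilde J(\zeta)+\max\{\lambda T(r)-H,\,-\eta\}.$$
Let $\zeta^*$ minimize $F$ over the compact set of exact points, and let $F^*=F(\zeta^*)\ge-\eta$. Then $F^*\le0$ if and only if $H\ge H^*(x)$.

Suppose $F^*\le0$. We claim that $F^*\le F(\zeta)-|g(\zeta)|_1+\Lambda|g(\zeta)|$ on $\Omega$. If $J+\Lambda|g|\le\eta+1$, this follows from Lemma 3(b). Otherwise the right-hand side exceeds $1$. Since
$$\Lambda|g|\le\Lambda\sqrt{|g|_1|g|_\infty}\le|g|_1+\tfrac14\Lambda^2|g|_\infty,$$
we obtain
$$F^*\le F(\zeta)+\tfrac14\Lambda^2|g(\zeta)|_\infty\quad\text{for all }\zeta\in\Omega. \tag{9}$$
So a point that undercuts the optimum violates one scalar equation by a proportional amount, whatever the number of equations. This lets us halve the distance to $\zeta^*$.

**Lemma 4.** There is a procedure that takes $\bar\zeta\in\mathcal A$, $\rho>0$ and $\nu\in\mathbb R$, solves at most $B=2^{C\Lambda^4}$ convex programs, and returns at most $B$ points $\zeta\in\Omega$ with $|g(\zeta)|\le2\rho^2$. If
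$$F^*\le0,\qquad\|\bar\zeta-\zeta^*\|\le\rho,\qquad\rho^2/16\le F^*-\nu\le\rho^2/8, \tag{10}$$
then one of them satisfies $F(\zeta)\le F^*$ and $\|\zeta-\zeta^*\|\le\rho/2$.

*Proof.* Write $\zeta=\bar\zeta+\rho\xi$ and
$$q(\xi)=\rho^{-2}\big(g(\bar\zeta+\rho\xi)-g(\bar\zeta)-\rho Dg(\bar\zeta)\xi\big).$$
Let $\Pi_j$ be the orthogonal projector onto $(\ker E_j)^\perp$. By Lemma 1, $|Dq^j(\xi)\xi'|\le|E_j\xi||E_j\xi'|$. Hence, on the unit ball,
$$|q(\xi)|\le|q(\xi)|_1\le\tfrac12,\qquad|q^j(\xi)-q^j(\xi')|\le\|\Pi_j(\xi-\xi')\|. \tag{11}$$
We use pairs $\omega=(\xi,y)$ with $y\in\mathbb R^{nN}$ and $\|\omega\|^2=\|\xi\|^2+|y|^2$. Define the compact convex set
$$\mathcal K_0=\{\omega\mid\|\xi\|\le1,\ |y|\le1,\ \zeta\in\Omega,\ g(\bar\zeta)+\rho Dg(\bar\zeta)\xi+\rho^2y=0\}.$$
On this set, $g(\zeta)=\rho^2(q(\xi)-y)$, and so $|g(\zeta)|\le2\rho^2$.

*Procedure.* Put $h=1/(4\Lambda^2(d+1))$. We build a tree of convex sets with root $\mathcal K_0$. A node $\mathcal K$ is processed as follows.

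- If no point of $\mathcal K$ has $F(\zeta)\le\nu$, then $\mathcal K$ is a leaf. Unless it is empty, return the point $\zeta$ that minimizes $F$ over it.
- Otherwise, compute the point $\omega$ of least norm in $\mathcal K\cap\{F\le\nu\}$, and choose $j$ maximizing $|g^j(\zeta)|$. Take an orthonormal basis $(b_i)$ of $\operatorname{range}\Pi_j\times\mathbb Re_j$, a space of dimension at most $d+1$. The children are the sets $\{\omega'\in\mathcal K\mid\pm\langle b_i,\omega'-\omega\rangle\ge h\}$.

*Size.* Let $\omega$ and $\omega'$ be the least-norm points of a node and of a child that is not a leaf. The projection inequality gives
$$\|\omega'\|^2\ge\|\omega\|^2+\|\omega'-\omega\|^2\ge\|\omega\|^2+h^2 .$$
Squared norms are at most $2$. The tree therefore has at most $(2d+2)^{2/h^2+2}$ nodes, and each needs at most two convex programs.

*Correctness.* Assume (10), and write $\zeta^*=\bar\zeta+\rho\xi^*$. Then $\omega^*=(\xi^*,q(\xi^*))\in\mathcal K_0$. Consider a node that contains $\omega^*$ and is not a leaf. By (9) and (11), its least-norm point satisfies
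$$\frac1{4\Lambda^2}\le|q^j(\xi)-y^j|\le\|\Pi_j(\xi^*-\xi)\|+|q^j(\xi^*)-y^j|\le\sum_i|\langle b_i,\omega^*-\omega\rangle| .$$
So some child contains $\omega^*$, and by induction some leaf does. The point returned there satisfies $F^*-\rho^2/8\le\nu<F(\zeta)\le F^*$. Strong convexity gives $\frac12\|\zeta-\zeta^*\|^2\le F^*-F(\zeta)\le\rho^2/8$. ∎

Since $B$ does not depend on the scale $\rho$, repeating the procedure gives a polynomial dependence on the accuracy.

**Theorem 2.** Let Assumptions 1–4 hold, and let $\bar T\ge\max_{\mathbb S}T$ be given. For all $\eta>0$ and $\beta\ge0$ there is an exponent
$$s\le(1+\beta)^3\,2^{C(1+\eta)}$$
such that, for all $N\ge2$, $\lambda\ge1$, $\varepsilon\in(0,1]$ and $x\in\mathcal X_{N,\eta}$, an $\varepsilon$-optimal input for (1) can be computed by solving at most
$$(2/\varepsilon)^s\,\log_2(2+\lambda\bar T)$$
convex programs.

*Proof.* We first describe a test for a trial value $H$. Let $\rho_i=2^{-i}\sqrt{\eta+1}$, and let $I$ be the least index with $2\Lambda\rho_I^2\le\varepsilon/2$. Choose a grid of $O(4^I)$ numbers such that each point of $[-\eta,0]$ is within $\rho_I^2/32$ of one of them.

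For each grid value $\hat F$, start with the list $\{\zeta^0\}$. For $i=0,\dots,I$, replace every list element by the output of Lemma 4 with $\rho=\rho_i$ and $\nu=\hat F-3\rho_i^2/32$. The test *accepts* if some final point has $F(\zeta)\le0$.

Suppose $H\ge H^*(x)$. Then $F^*\in[-\eta,0]$ and $\|\zeta^0-\zeta^*\|^2\le J(\zeta^*)\le\eta$. For the grid value closest to $F^*$, induction shows that (10) holds for some list element in every round. So the test accepts.

Conversely, an accepted point satisfies
$$J(\zeta)+\Lambda|g(\zeta)|+\max\{\lambda T(r)-H,-\eta\}\le\varepsilon/2 .$$
By Lemma 3(b), its first input belongs to an exact pair with $J_N\le\eta+\varepsilon/2$ and $J_N+\lambda T\le H+\varepsilon/2$.

Now bisect $[0,\eta+\lambda\bar T]$. The upper end is always accepted, and the lower end never exceeds $H^*(x)$. Once the length is at most $\varepsilon/2$, the upper end provides an $\varepsilon$-optimal input.

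This takes $O(\log(2+(\eta+\lambda\bar T)/\varepsilon))$ tests. Each solves $O(4^IB^{I+1})$ convex programs, and
$$I+1\le C\log_2(4(\eta+1)\Lambda)\,\log_2(2/\varepsilon).$$
The claim follows with $s=C\Lambda^4\log_2(4(\eta+1)\Lambda)$. ∎

## VI. Closed-loop performance estimate

We now apply these inputs in closed loop. Let $\sigma_1=\min\{\sigma,\eta/\gamma,\eta_0/\gamma\}$. If $|x-x_{\rm d}|^2\le\sigma_1$, then $r_{\rm d}$ is a feasible reference and $H^*(x)\le\gamma|x-x_{\rm d}|^2\le\eta_0$, so Theorem 1 applies.

The controller solves (3) if $\eta\le\eta_0$ or $|x-x_{\rm d}|^2\le\sigma_1$. Otherwise it applies an $\varepsilon$-optimal input from Theorem 2. Below, $c_\eta$ denotes numbers that depend on $\eta$ and the structural constants, and $c$ may also depend on $\beta$ and $\lambda$.

**Theorem 3.** Let Assumptions 1–4 hold. There are $C$, $c_\eta$ and $c$ such that the following holds for $\delta\in(0,\frac12]$, $\varepsilon\le\delta/C$, $N\ge C(1+\eta+\log(1/\delta))$ and $x\in\mathcal X_{N,\eta}$.

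(a) The closed loop stays in $\mathcal X_{N,\eta}$, and so $\beta|x(t)|_X^2\le\eta$. This remains true if the offset cost changes arbitrarily subject to Assumption 4.

(b) For a fixed offset cost, $x_{\rm d}$ is exponentially stable on $\mathcal X_{N,\eta}$, and
$$J^{\rm d}_\infty(x)\le c\,(1+|x-x_{\rm d}|)\,V_\infty(x,r_{\rm d}).$$

(c) If in addition $V_\infty(x,r_{\rm d})\le\eta$ and $\lambda\ge c_\eta/\delta^2$, then
$$J^{\rm d}_\infty(x)\le\frac{(1+\delta)^2}{1-\delta}\,V_\infty(x,r_{\rm d}).$$

*Proof.* The decrease argument follows [5], [20], with the errors carried along. Let $(u,r)$ be an $\varepsilon_x$-solution whose first input is applied, where $\varepsilon_x\in\{0,\varepsilon\}$. Write $J=J_N(x,u,r)$, $\ell_0=\ell(z_0,r)$, $D=|r-r_{\rm d}|$ and $\Delta=|x-x_{\rm d}|$.

We have $J\le V_N(x,r)+\varepsilon_x$. If $V_N(x,r)\le\eta$, this follows from the tolerance on the objective, and otherwise from the tolerance on the cost bound. With $\bar\gamma=\max\{\gamma,(\eta+1)/\sigma\}$, Assumption 3 gives $J\le\bar\gamma\ell_0+\varepsilon_x$.

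*Lower bound on $\ell_0$.* Suppose $\ell_0\le\sigma_1/4$, and use (2) with
$$\tau=\min\{\sqrt{\sigma_1}/2,\ c_1,\ c_3/(4\gamma)\}\cdot\min\{1,D\}.$$
Then $V_N(x,\hat r)\le2\gamma(\ell_0+\tau^2)\le\eta$. Comparing objectives gives $c_3\tau D\le2\gamma(\ell_0+\tau^2)+\varepsilon_x$, and hence $c_3\tau D/2\le2\gamma\ell_0+\varepsilon_x$. Since $\Delta\le\sqrt{\ell_0}+D$,
$$\min\{1,\Delta^2\}\le c_\eta(\ell_0+\varepsilon_x),$$
which also holds if $\ell_0>\sigma_1/4$. This constant depends on $\eta$ only through $\sigma_1$. If $\varepsilon_x>0$, then $\sigma_1$ does not depend on $\eta$, and $\Delta^2>\sigma_1$. The choice of $\varepsilon$ therefore gives
$$\varepsilon_x\le\delta\ell_0/2,\qquad\min\{1,\Delta^2\}\le c_\eta\ell_0. \tag{12}$$

*Part (a).* The successor state satisfies $V_{N-1}(x^+,r)\le J-\ell_0$. An optimal trajectory for this value satisfies (5). By Lemma 2(a), its last stage costs at most $\theta^{4(N-2-K)}\min\{\sigma_0,J\}$. Applying Assumption 3 at that stage gives
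$$V_N(x^+,r)\le J-\ell_0+\gamma\theta^{4(N-2-K)}(\bar\gamma+1)\ell_0 .$$
By the choice of $N$, the last term is at most $\delta\ell_0/2$. Hence
$$V_N(x^+,r)\le J-\varepsilon_x-(1-\delta)\ell_0\le\eta. \tag{13}$$
This proves (a). For a fixed offset cost, it also gives
$$H^*(x^+)\le H^*(x)-(1-\delta)\ell_0. \tag{14}$$

*Part (b).* We have $\Delta^2/c\le H^*(x)\le c\Delta^2$. The lower bound uses $T(r)\ge c_2|r-r_{\rm d}|^2$. The upper bound is known for $\Delta^2\le\sigma_1$. Otherwise it holds because every feasible reference is within $\sqrt2(\Delta+\sqrt\eta)$ of $r_{\rm d}$. As $\mathcal X_{N,\eta}$ is bounded, (12) and (14) give exponential stability.

For $\Delta\ge1$, we have $\ell_0\ge1/c_\eta$ with the constant from (12). Put $\tau=1/(2c_\eta\Lambda)$. If $\Delta$ exceeds a suitable $c$, then $D\ge\Delta/2\ge\tau/c_1$, so (2) applies. Lemma 3(a) and (13) give $V_N(x^+,\hat r)\le J-\varepsilon_x\le\eta$. Thus $H^*(x^+)\le H^*(x)-c_3\tau\Delta/2$. Together with (12) and (14), this gives, for all $\Delta$,
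$$H^*(x)-H^*(x^+)\ge\frac{\Delta^2}{c(1+\Delta)} .$$
Along the closed loop $\Delta(t)\le c\Delta(0)$, so $\sum_t\Delta(t)^2\le c(1+\Delta(0))\Delta(0)^2$. Moreover, $c_2D^2\le H^*(x)+\varepsilon_x$ gives $\ell(z_0,r_{\rm d})\le2\ell_0+2D^2\le c(\ell_0+\Delta^2)$. Summing and using (14) and $V_\infty(x,r_{\rm d})\ge\Delta(0)^2$ proves (b).

*Part (c).* Here $H^*(x(t))\le H^*(x)\le V_\infty(x,r_{\rm d})\le\eta$. So $H^*\le c_\eta\min\{1,\Delta^2\}$ along the closed loop. By (12), $\lambda c_2D^2\le H^*+\varepsilon_x\le c_\eta\ell_0$. The choice of $\lambda$ gives $D\le\delta\sqrt{\ell_0}$, and hence $\ell(z_0,r_{\rm d})\le(1+\delta)^2\ell_0$. Summing (14) completes the proof. ∎

## VII. Lower bounds

Two features of these results may look like artifacts of the scheme: the effort is doubly exponential in $\eta$, and the ratio in Theorem 3(b) grows linearly with the distance. We show that both are inherent. The exponential time hypothesis (ETH) [21] implies that 3-SAT with $k$ variables cannot be decided in deterministic time $2^{o(k)}$.

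**Theorem 4.** There are fixed values of the structural constants such that the following holds for the class of systems satisfying Assumptions 1–4 with these values. It holds even for $\beta=0$ and piecewise polynomial dynamics with rational coefficients.

(a) Under ETH, there is $a_0>0$ such that no deterministic algorithm with running time $2^{2^{a_0\eta}}\operatorname{poly}(n+m)$ solves the following task: given the system, $\eta$, and $x$ with $V_\infty(x,r_{\rm d})\le\eta$, find an input after which the state can be kept bounded.

(b) Let $a_1,\alpha>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic controller achieves $J^{\rm d}_\infty(x)\le a_1\Delta^{1-\alpha}V_\infty(x,r_{\rm d})$ from all admissible steady states at distance $\Delta\ge1$ from $x_{\rm d}$, with a running time per step polynomial in $n+m$ and $\Delta$.

*Proof.* A 3-SAT instance with $k$ variables reduces to one with $M=O(k^3)$ clauses of at most three literals, in which each variable occurs at most three times [22]. By padding, let $M\ge4$ be a square.

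Fix a nondecreasing, piecewise polynomial $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For clause $i$, define
$$\psi_i(v)=1-\textstyle\prod_j\big(1-\chi(\pm v_j)\big)\in[0,1],$$
where the product runs over its literals with their signs. Then $\psi_i(0)=0$. A satisfying assignment $v^*$ with entries $\pm1$ has $\psi_i(v^*)=1$ for all $i$. If the signs of $v$ do not satisfy the formula, then $\sum_i\psi_i(v)\le M-1$.

Both systems below have state $(y,e)\in\mathbb R^M\times\mathbb R$ and input $(v,a)$ with $|a|\le1$. We take $X=\mathbb R^n$, $P=0$, $r_{\rm d}=0$ and $T(r)=|r|^2$.

(a) Let $\varrho=M^{-1/2}$, $|v|_\infty\le1$, $\mathbb Z_r=\{0\}$ and
$$y_i^+=\varrho^2\psi_i(v/\varrho),\qquad e^+=2e+a-\varrho\textstyle\sum_iy_i .$$
Assumption 1 holds with $d=3$ and absolute $\kappa,L$, because each variable occurs at most three times. The input $v=0$, $a=-2e+\varrho\sum_iy_i$ gives Assumption 3 with $\sigma=1/5$ and $\gamma=6$. Assumptions 2 and 4 are trivial.

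Put $\bar e=1+\varrho$, and start from $y=0$ and $2e-1=\bar e-\varrho^3/4$. Every trajectory satisfies $e^+-\bar e\ge2(e-\bar e)$, so it diverges once $e>\bar e$. If the signs of the first input $v$ do not satisfy the formula, then
$$e(2)\ge2(\bar e-\varrho^3/4)-\bar e+\varrho^3>\bar e .$$

If the formula is satisfiable, apply $v=\varrho v^*$ and $a=-1$. From time $1$, the gap $\bar e-e$ doubles in each step, so $e\in[0,\bar e/2]$ after $O(\log M)$ steps. Then $v=0$ and $a=\varrho-2e$ lead to the origin. Each stage costs $O(1)$, so $V_\infty(x,r_{\rm d})\le\eta:=\lceil a_2\log_2M\rceil$ for an absolute $a_2$.

Running the algorithm with a time limit and checking the signs of its output therefore decides the formula. For $a_0<1/(3a_2)$, this takes time $2^{o(k)}$.

(b) For an even integer $\Delta\ge2$, let $R=\Delta\sqrt M$, $|v|_\infty\le R$ and
$$y_i^+=R\,\psi_i(v/R),\qquad e^+=e+a-\Delta\,\chi\big(R^{-1}\textstyle\sum_iy_i-M+1\big).$$
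Let $\mathbb Z_r=\mathbb S$ consist of the points with $y=0$, $e\in[0,\Delta]$ and zero input. The last nonlinearity is a function of the unit linear form $M^{-1/2}\sum_iy_i$, with uniformly bounded first and second derivatives. It vanishes within distance $1$ of $\mathbb S$. So Assumptions 1–4 hold with absolute constants, using $v=0$, $a=e_r-e$ for Assumption 3.

Start at $y=0$, $e=\Delta$. If the formula is satisfiable, applying $v=Rv^*$ once leads to the origin in two steps, at a cost of at most $6M^2\Delta^2$. If none of the first $\Delta/2$ inputs encodes a satisfying assignment, then $e$ decreases by at most $1$ per step during that time, and the cost is at least $\Delta^3/8$.

Choose $\Delta>(48a_1M^2)^{1/\alpha}$ of polynomial size. Simulating $\Delta/2$ steps of the controller then decides the formula in polynomial time. ∎

The margin on the state constraints is also necessary. Keep $y$ from part (a), and replace $e$ by three states with
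$$e_1^+=0,\qquad e_2^+=e_1,\qquad e_3^+=e_2-\varrho\textstyle\sum_iy_i .$$
Start from $e_1=1+\varrho$, with all other states zero. The hard constraint $e_3\le1$ can be kept if and only if the formula is satisfiable, and then at cost $O(1)$. So exact feasibility is NP-hard already for a constant $\eta$.

## VIII. Example: Densely coupled network

We verify the assumptions for a family of arbitrary dimension. Let $W$ be any square matrix with $\|W\|\le1$, and consider
$$y^+=y+\sin(Wy)+u,\qquad v^+=u,\qquad|u|_\infty\le2,$$
with state $x=(y,v)$ and the sine taken componentwise. Choose $X=\mathbb R^n$, $T(r)=|y_r-y_{\rm d}|^2$ and
$$\mathbb Z_r=\{|y|_\infty\le R,\ u=v,\ |u|_\infty\le1\}.$$
The steady states are given by $u_r=v_r=-\sin(Wy_r)$.

Assumption 1 holds with $d=\kappa=1$ and $L=3$, and Assumption 2 with $c_S=\sqrt2$. The input $u=y_r-y-\sin(Wy)$, followed by $u_r$, gives Assumption 3 with $\sigma=1/4$ and $\gamma=9$. Moving $y_r$ straight towards $y_{\rm d}$ gives Assumption 4 with $c_T=2$, $c_1=\sqrt3$ and $c_2=1/3$.

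Hence one threshold $\eta_0$ and one exponent $s(\eta)$ serve every network size, every coupling $W$ and every range $R$. The set $\mathbb S$ is in general nonconvex, and its diameter is unbounded over the family.

## IX. Conclusion

Under Assumptions 1–4, the cost bound of MPC for tracking determines how hard its optimization problem is. Small bounds give one convex program. For any fixed bound and penalty weight, the horizon and the dimension affect the size of the convex programs but, apart from the logarithm of $\lambda\bar T$, not their number. Given $\eta$ and an accuracy, Theorem 3 prescribes the horizon and the offset weight. Thus $\eta$ is the parameter that trades performance against computation, and Theorem 4 shows that the trade-off is not specific to this scheme.

Our constants are conservative, and the branching procedure is a complexity result rather than a practical solver. Unreachable targets, singular input weights and the effect of rounding remain open.

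## Appendix

### A. Proof of Lemma 2

(a) By (5), $W_{k+1}=W_k-\ell_k\le W_k-\min\{\sigma,W_k/\gamma\}$. While $W_k>\sigma_0$, each step removes at least $\sigma_0/\gamma$, so $W_k\le\sigma_0$ for $k\ge K$. Once $W_k\le\sigma_0$, we have $W_{k+1}\le\theta^4W_k$.

(b) Fix a horizon and a vector $v$, and consider optimal inputs from $x_r+tv$. By Assumption 3, their deviations from $u_r$, divided by $t$, stay bounded as $t\to0$. Along a subsequence they converge to an input for the linearization at $r$ whose quadratic cost is at most $\gamma|v|^2$.

The Riccati iteration with identity weights therefore increases to a matrix $\Pi$ with $I\preceq\Pi\preceq\gamma I$. Let $\Gamma$ be the identity stacked on the associated feedback gain. Then
$$\Pi=\Gamma^\top\Gamma+(Df(r)\Gamma)^\top\Pi\,Df(r)\Gamma .$$
With $|v|_\Pi^2=v^\top\Pi v$, this gives $|\Gamma v|\le|v|_\Pi$ and $|Df(r)\Gamma v|_\Pi\le(1-\frac1{2\gamma})|v|_\Pi$. If $|z-r|^2\le\sigma_0$, then $\sqrt\gamma\,\kappa|z-r|\le\frac1{4\gamma}$, and so
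$$|Df(z)\Gamma v|_\Pi\le\big(1-\tfrac1{4\gamma}\big)|v|_\Pi .$$

If $W_k\le\sigma_0$, every $z_i$ with $i\ge k$ lies in this neighbourhood, and hence in $\operatorname{int}(X\times U)$. Stacking the two equations in (6) and multiplying by $\Gamma^\top$ gives
$$p_i=2\Gamma^\top(z_i-r)+(Df(z_i)\Gamma)^\top p_{i+1}.$$
In the norm $|\cdot|_*$ dual to $|\cdot|_\Pi$, we get $|p_i|_*\le2\sqrt{W_k}+(1-\frac1{4\gamma})|p_{i+1}|_*$. Since $p_N=0$, it follows that $|p_k|\le\sqrt\gamma\,|p_k|_*\le8\gamma^{3/2}\sqrt{W_k}$.

(c) For $k\ge K$, parts (a) and (b) give $|p_k|\le C\theta^{2(k-K)}$. For $k<K$, the first equation in (6) gives
$$|p_k|\le2\sqrt{(1+\beta)(\eta+1)}+L|p_{k+1}|,$$
and so $|p_k|\le L^K\big(C+2K\sqrt{(1+\beta)(\eta+1)}\big)$. Dividing by $w_k$, summing the squares and using $K\le C(1+\eta)$ proves the claim. ∎

### B. Proof of Lemma 3

Each statement remains true if $\Lambda$ is increased.

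(a) Take $\Lambda\ge\eta+1$, so that $t=|r'-r|\le1$. Define $\zeta'$ with reference $r'$ by adding $r'-r$ to each $z_k$ with $k\ge1$ and $\ell_k\le\sigma$, and leaving the other stages unchanged.

The shifted stages lie in $\mathcal B_{\sqrt\sigma}(r')\subset X\times U$. So $\zeta'\in\Omega$, and their cost does not increase. At most $1+(\eta+1)/\sigma$ stages are unchanged, and the cost of each increases by at most $2t\sqrt{\eta+1}+t^2$. Also, $g_0(\zeta')=0$ and $|g(\zeta')|\le|g(\zeta)|+(L+1)t$. For $\Lambda\ge C(\Lambda_1+(1+\eta)^2)$, it follows that
$$J(\zeta')+\Lambda_1|g(\zeta')|\le\bar J .$$

Now minimize $J+\Lambda_1|g|$ over the points of $\Omega$ with reference $r'$ and first input $u_0$. By coercivity a minimizer exists, and its value is at most $\bar J\le\eta+1$.

The minimizer satisfies (5). Otherwise, replacing its tail by an optimal exact trajectory from $x_k$ would lower $J$ by Assumption 3, without increasing $|g|$.

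Suppose that $g\ne0$ at the minimizer. The objective is then differentiable there, and (6) holds with $p_k=\Lambda_1w_kg_k/|g|$. Since $g_0=0$, this gives $\sum_{k\ge1}|p_k/w_k|^2=\Lambda_1^2$, which contradicts Lemma 2(c). So the minimizer is exact, and it provides $u'$.

(b) Put $t=c_S|g(\zeta)|/w_0$. By Assumption 2, there is $r_1\in\mathbb S$ with $|r_1-r|\le t$. Let $D=|r_1-r_{\rm d}|$. Convexity gives $T(r_1)\le T(r)+c_TDt$.

Let $\tau=c_Tt/c_3$. If $\tau\le c_1D$, obtain $r'$ by applying (2) to $r_1$. Otherwise take $r'=r_{\rm d}$. In both cases, $T(r')\le T(r)$ and $|r'-r|\le C|g(\zeta)|$. Part (a) gives the claim after multiplying $\Lambda$ by a constant $C$. ∎

## References

[1] L. Grüne and J. Pannek, *Nonlinear Model Predictive Control: Theory and Algorithms*, 2nd ed. Springer, 2017.

[2] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, no. 9, 2008.

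[3] D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, "Nonlinear MPC for tracking piece-wise constant reference signals," *IEEE Trans. Autom. Control*, vol. 63, no. 11, 2018.

[4] P. Krupa et al., "Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation," in *Proc. IEEE Conf. Decis. Control*, 2024.

[5] R. Soloperto, J. Köhler, and F. Allgöwer, "A nonlinear MPC scheme for output tracking without terminal ingredients," *IEEE Trans. Autom. Control*, vol. 68, no. 4, 2023.

[6] N. Ehmann, M. Köhler, and F. Allgöwer, "Transient performance of MPC for tracking without terminal constraints," *IEEE Control Syst. Lett.*, vol. 9, 2025.

[7] M. Köhler, L. Krügel, L. Grüne, M. A. Müller, and F. Allgöwer, "Transient performance of MPC for tracking," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[8] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, no. 3, 1999.

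[9] T. Westenbroek, M. Simchowitz, M. I. Jordan, and S. S. Sastry, "On the stability of nonlinear receding horizon control: A geometric perspective," arXiv:2103.15010, 2021.

[10] J. H. Baayen and K. Postek, "Global optimality in model predictive control via hidden invariant convexity," arXiv:2007.07062, 2020.

[11] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Linear tracking MPC for nonlinear systems, Part I: The model-based case," *IEEE Trans. Autom. Control*, vol. 67, no. 9, 2022.

[12] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, 1989.

[13] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[14] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, vol. 28, no. 2, 2018.

[15] B. Houska and B. Chachuat, "Global optimization in Hilbert space," *Math. Program.*, vol. 173, 2019.

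[16] B. T. Polyak, "Convexity of nonlinear image of a small ball with applications to optimization," *Set-Valued Anal.*, vol. 9, 2001.

[17] S.-P. Han and O. L. Mangasarian, "Exact penalty functions in nonlinear programming," *Math. Program.*, vol. 17, 1979.

[18] M. Bădoiu, S. Har-Peled, and P. Indyk, "Approximate clustering via core-sets," in *Proc. ACM Symp. Theory Comput.*, 2002.

[19] A. Griewank and Ph. L. Toint, "On the unconstrained optimization of partially separable functions," in *Nonlinear Optimization 1981*. Academic Press, 1982.

[20] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.*, vol. 72, 2014.

[21] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, 2001.

[22] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.*, vol. 8, no. 1, 1984.
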